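\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opt}{opt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\RU}{\mathrm{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Approximate projections with angle constant arbitrarily close to one for rank reduction in the tensor-train format}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the reduction of a tensor of order $d$ from tensor-train (TT) rank $(r_i')$ to TT-rank $(r_i)$. Vermeylen and Van Barel (2024) proved that TT-rounding satisfies an angle condition with a constant $\omega$ given by $\omega^2=\prod_{i=2}^{d-1}r_i/r_i'$, which decays exponentially with $d$. We propose a family of approximate projections, indexed by a degree $p$, in which every factor $r_i/r_i'<1$ is replaced by a number that equals it for $p=1$ and increases strictly to one. For fixed $p$, the cost is linear in the order and polynomial in the ranks. For ranks $r_i\le r$ and $r_i'\le r'$, the constant $\omega=1-\varepsilon$ is reached in time $(dr'/\varepsilon)^{\bigO(rr')}$ times a polynomial in the input size. The target rank is never exceeded, and the exact projection may be exponentially smaller than the tensor itself. Furthermore, the exponent is optimal up to a constant factor: under the exponential time hypothesis, even $\omega=\exp(-d^{0.99})$ requires time $d^{\Omega(rr')}$. We also show that the earlier constant is sharp for TT-rounding, so that a different algorithm is needed to improve it.
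\end{abstract}

\section{Introduction}

We consider a nonzero tensor $A\in\R^{n_1\times\cdots\times n_d}$, $d\ge3$, given by a \emph{tensor-train decomposition (TTD)} \cite{Ose}
\[
A=A_1\cdots A_d,\qquad\text{i.e.,}\qquad A(s_1,\dots,s_d)=A_1(s_1)\cdots A_d(s_d),
\]
where the slices $A_i(s)$ of the core $A_i$ have size $r'_{i-1}\times r_i'$ and $r_0'=r_d'=1$. For target ranks $1\le r_i\le r_i'$, let
\[
\V:=\R^{n_1\times\cdots\times n_d}_{\le(r_1,\dots,r_{d-1})}
\]
be the variety of tensors that have a TTD with slices of size $r_{i-1}\times r_i$. Throughout, $n$, $r$, and $r'$ are the maxima of the $n_i$, $r_i$, and $r_i'$.

Rank reduction asks for an element of the set $\mathcal P_\V A$ of points of $\V$ nearest to $A$ in the Frobenius norm. Since $\V$ is a closed cone, these points share the squared norm
\begin{equation}\label{eq:opt}
\opt(A):=\|\mathcal P_\V A\|^2=\max_{0\ne X\in\V}\frac{\langle A,X\rangle^2}{\|X\|^2}.
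\end{equation}
Computing it is NP-hard already for $d=3$ and $r=1$ \cite{HL}. One therefore settles for an \emph{approximate projection}, that is, a nonzero $\tilde X\in\V$ that satisfies the \emph{angle condition} \cite{SU,VVB}
\begin{equation}\label{eq:angle}
\Big\langle A,\frac{\tilde X}{\|\tilde X\|}\Big\rangle\ge\omega\,\|\mathcal P_\V A\|
\end{equation}
with $\omega\in(0,1]$ as large as possible. In their rank-adaptive method for tensor completion, Vermeylen and Van Barel use the TT-rounding algorithm of Oseledets \cite{Ose}. They prove \cite[Theorem~3.5]{VVB} that it satisfies \eqref{eq:angle} with
\begin{equation}\label{eq:old}
\omega^2=\prod_{i=2}^{d-1}\frac{r_i}{r_i'}.
\end{equation}

The closest later result known to us is due to Cedillo Vayson de Pradenne and Cotler \cite[Section~2.4]{CC}, who work over $\mathbb C$. By dynamic programming in the spirit of \cite{AAI,SC}, they bring the left-hand side of \eqref{eq:angle} within an \emph{additive} error $\varepsilon\|A\|$ of $\|\mathcal P_\V A\|$, in time $(dr/\varepsilon)^{\bigO(rr'+nr^2)}$. After a preliminary compression, $r'$ can be replaced by $r/\varepsilon^2$ in this exponent. Other results bound $\|A-\tilde X\|$ by a multiple of the distance from $A$ to $\V$. The multiple is $\sqrt{d-1}$ for TT-rounding \cite{Ose}, and $1+\varepsilon$ if larger ranks or a cost exponential in $d$ are accepted \cite{MWZ}. None of these bounds implies an angle condition, because all of them are vacuous when $\|\mathcal P_\V A\|/\|A\|$ is small. This ratio can be exponentially small in $d$, as \eqref{eq:power} below shows.

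For $r=1$, $\|\mathcal P_\V A\|$ is the spectral norm of $A$, and multiplicative bounds are known when the order is fixed. Sphere coverings give $\omega^2=\Omega(\prod_{i=1}^{d-2}\ln n_i/n_i)$ \cite{HHJL,So}, and Hu, Jiang, and Li \cite{HJL} reach $\omega=1-\varepsilon$ when all but two mode sizes are fixed. The cost of these methods is exponential in $d$. To our knowledge, no method of cost polynomial in $d$ was known to achieve a constant $\omega$ independent of $d$, even for bounded ranks.

In this paper, we improve \eqref{eq:old} as follows.
\begin{itemize}
\item For every degree $p\ge1$, we obtain $\omega^2=\prod_{i=2}^{d-1}\theta_p(r_i,r_i')$, where $\theta_1(r_i,r_i')=r_i/r_i'$ and $\theta_p(r_i,r_i')$ increases strictly to one if $r_i<r_i'$. For fixed $p$, the cost is linear in $d$ and $n$ and polynomial in the ranks (Theorem~\ref{thm:main}).
\item We obtain $\omega=1-\varepsilon$ with $n(d/\varepsilon)^{\bigO(rr')}$ arithmetic operations, and with an exponent of the same order in bit complexity (Theorems~\ref{thm:main} and~\ref{thm:bit}). Compared with the dynamic program of \cite{CC}, the error becomes multiplicative and the mode size leaves the exponent.
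\item Under the exponential time hypothesis, the exponent $\bigO(rr')$ cannot be improved by more than a constant factor (Theorem~\ref{thm:lower}). In particular, $r'$ cannot be removed from it, in contrast with the additive problem.
\end{itemize}

The method follows many truncations at once and discards most of them after each core, in such a way that all moments up to degree $2p$ are preserved. Its ingredients have been used elsewhere. Barvinok estimated maxima by high moments \cite{Bar02} and thinned out convex bodies by a polynomial lifting \cite{Bar14}. Liftings and polytopes also serve to approximate the joint spectral radius \cite{BN,Pro}, a problem akin to the case $r=1$. Alternating cubature with Carath\'eodory's theorem is the recombination technique of Litterer and Lyons \cite{LL}. What we add is a reformulation of \eqref{eq:opt} in which these tools lose only a controlled factor per core, for any target rank, together with a matching lower bound.

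First, in Section~\ref{sec:prelim}, this reformulation is derived and \eqref{eq:old} is shown to be sharp for TT-rounding. Then, Section~\ref{sec:method} presents the new approximate projections and their angle conditions. Finally, the lower bound is proven in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

After fixing the notation, we describe how the first cores of an approximation interact with those of $A$. This leads to a formula for $\opt(A)$ in terms of small matrices, which we first apply to TT-rounding.

\subsection{Notation}

The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The spectral norm of a matrix is $\|\cdot\|_2$, and a \emph{contraction} is a matrix $U$ with $\|U\|_2\le1$. We write $\St(a,b):=\{W\in\R^{b\times a}\mid W^\top W=I_a\}$, and $\preceq$ denotes the positive semidefinite order.

For $S\succeq0$, $\kappa_a(S)$ is the sum of the $a$ largest eigenvalues of $S$. It is the maximum of $\langle P,S\rangle$ over the orthogonal projectors $P$ of rank $a$, and is thus monotone with respect to $\preceq$. As in \cite{VVB}, $X_{1:i}:=X_1\cdots X_i$, and $Y^\RU$ is the unfolding of $Y$ whose columns are indexed by the last mode. The last core of a TTD is regarded as a matrix.

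\subsection{Partial trains}

With the cores of $A$ we associate the linear maps
\[
\Phi_i(G):=\sum_{s=1}^{n_i}A_i(s)^\top G A_i(s),\qquad
\Phi_i^*(T):=\sum_{s=1}^{n_i}A_i(s)\,T A_i(s)^\top .
\]
They are adjoint to each other and preserve $\preceq$.

A \emph{partial train} of length $i$ is a sequence of cores $X_j\in\R^{r_{j-1}\times n_j\times r_j}$, $j\le i$, such that every $X_j^\RU$ is a contraction. Then $X_{1:i}^\RU=(I_{n_i}\otimes X_{1:(i-1)}^\RU)X_i^\RU$ is a contraction as well. The \emph{interface matrix} of the partial train is
\[
M_i:=(X_{1:i}^\RU)^\top A_{1:i}^\RU\in\R^{r_i\times r_i'},\qquad M_0:=1.
\]
Let $B_i:=(M_{i-1}\cdot A_i)^\RU$, which is obtained by stacking the matrices $M_{i-1}A_i(s)$. It holds that
\begin{equation}\label{eq:rec}
M_i=(X_i^\RU)^\top B_i,\qquad B_i^\top B_i=\Phi_i(M_{i-1}^\top M_{i-1}).
\end{equation}

For a partial train of length $d-1$ with $C:=M_{d-1}A_d\ne0$, put $Y:=X_{1:(d-1)}\cdot C\in\V$. Then $\langle A,Y\rangle=\|C\|^2$ and $\|Y\|\le\|C\|$. Hence its \emph{completion} $\tilde X:=\langle A,Y\rangle Y/\|Y\|^2\in\V$ satisfies
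\begin{equation}\label{eq:completion}
\langle A,\tilde X\rangle=\|\tilde X\|^2\ge\|M_{d-1}A_d\|^2=\Phi_d(M_{d-1}^\top M_{d-1}).
\end{equation}
For a completion, \eqref{eq:angle} therefore reads $\|\tilde X\|^2\ge\omega^2\opt(A)$.

\subsection{Exact projection}

A \emph{chain} is a sequence of symmetric matrices $G_i\in\R^{r_i'\times r_i'}$ such that
\begin{equation}\label{eq:chain}
G_0=1,\qquad 0\preceq G_i\preceq\Phi_i(G_{i-1}),\qquad\rank G_i\le r_i,\qquad i=1,\dots,d.
\end{equation}
Its \emph{value} is the scalar $G_d$.

\begin{lemma}\label{lem:chain}
The largest value of a chain is $\opt(A)$. Furthermore, there are matrices $T_0,\dots,T_d$ with
\begin{equation}\label{eq:dual}
T_0=\opt(A),\quad T_d=1,\quad 0\preceq T_{i-1}\preceq\Phi_i^*(T_i),\quad\rank T_i\le r_i,\qquad i=1,\dots,d.
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat X\in\mathcal P_\V A$. After orthogonalization and padding with zeros, $\hat X=X_{1:(d-1)}\cdot\hat C$ for a partial train and a matrix $\hat C$ with $\|\hat C\|=\|\hat X\|$. By \eqref{eq:rec}, $G_i:=M_i^\top M_i$, for $i<d$, and $G_d:=\|M_{d-1}A_d\|^2$ form a chain. From
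\[
\|\hat X\|^2=\langle A,\hat X\rangle=\langle M_{d-1}A_d,\hat C\rangle\le G_d^{1/2}\|\hat X\|
\]
we get $G_d\ge\opt(A)$.

Conversely, take a chain of positive value, and suppose that a partial train with $M_{i-1}^\top M_{i-1}=G_{i-1}$ has been found. Write $G_i=M^\top M$ with $M\in\R^{r_i\times r_i'}$. Since $M^\top M\preceq B_i^\top B_i$, the matrix $MB_i^+$ is a contraction and $M=MB_i^+B_i$, where $B_i^+$ is the pseudoinverse. The core $X_i^\RU:=(MB_i^+)^\top$ thus gives $M_i=M$. After $d-1$ steps, \eqref{eq:opt} and \eqref{eq:completion} yield $\opt(A)\ge\Phi_d(G_{d-1})\ge G_d$.

Reversing the order of the modes and of the target ranks leaves $\opt(A)$ unchanged and replaces $\Phi_1,\dots,\Phi_d$ by $\Phi_d^*,\dots,\Phi_1^*$. An optimal chain for the reversed tensor is a sequence as in \eqref{eq:dual}.
\end{proof}

Remark that the constraints on $G_1,\dots,G_d$ scale with $G_0$. Thus, if $J$ copies of the TTD and of the target ranks are concatenated, with rank one at the junctions, then
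\begin{equation}\label{eq:power}
\opt(A^{\otimes J})=\opt(A)^J .
\end{equation}

\subsection{TT-rounding}

TT-rounding first orthogonalizes the cores so that $\Phi_i^*(I)=I$ for $i\ge2$. It then builds a single partial train, in which $X_i^\RU$ consists of $r_i$ dominant left singular vectors of $B_i$, and returns its completion. The next proposition shows that the analysis in \cite{VVB} cannot be refined in general.

\begin{proposition}\label{prop:sharp}
Let $2r_1\le r_1'$, $r_i<r_i'$ for $2\le i\le d-1$, and $n_i=r_{i-1}'r_i'$ for all $i$. Then \eqref{eq:old} gives the largest $\omega$ for which TT-rounding satisfies \eqref{eq:angle} for all $A$.
\end{proposition}

\begin{proof}
Let $\lambda^{(i)}\in\R^{r_i'}$ be a probability vector with strictly decreasing positive entries. Let $\pi_i\in\R^{r'_{i-1}\times r_i'}$ have its first $r_{i-1}$ rows equal to $\lambda^{(i)}$ and its other rows equal to $(0,\dots,0,1)$. As slices of $A_i$, take the matrices $\sqrt{\pi_i(a,b)}\,e_ae_b^\top$ for all $a,b$. Then $\Phi_i^*(I)=I$, and $\Phi_i(G)$ is diagonal with entries $\sum_aG(a,a)\pi_i(a,b)$.

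By induction, TT-rounding encounters $B_i^\top B_i=\|M_{i-1}\|^2\diag\lambda^{(i)}$ and keeps the first $r_i$ diagonal entries. Its output has squared norm $\prod_{i=1}^{d-1}\sum_{a\le r_i}\lambda_a^{(i)}$. On the other hand, let $G_1$ keep the last $r_1$ entries of $\diag\lambda^{(1)}$. For $i\ge2$, $G_i:=\Phi_i(G_{i-1})$ is then supported on its last diagonal entry, so this is a chain of value $\tr G_1$. As the $\lambda^{(i)}$ tend to uniform vectors, the two quantities tend to $\prod_{i=1}^{d-1}r_i/r_i'$ and $r_1/r_1'$, respectively.
\end{proof}

\section{Methodology}\label{sec:method}

TT-rounding fails in the example above because it commits to one subspace before it has seen the later cores. We instead maintain a weighted family of partial trains. A branching step extends every member in several ways, and a pruning step brings the size of the family back to at most
\begin{equation}\label{eq:N}
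N:=\binom{rr'+2p}{2p},
\end{equation}
where the degree $p\ge1$ is an integer chosen by the user. Up to Section~\ref{sec:bit}, costs are counted as is customary for TT-rounding: arithmetic is exact, and SVDs and symmetric eigenvalue decompositions are available at their usual cubic cost.

\subsection{Branching}

The extensions imitate a uniformly random choice of subspace. The loss caused by such a choice is measured by the following constant.

\begin{definition}[Moment ratio]
Let $1\le a\le b$, let $W$ be uniformly distributed on $\St(a,b)$, and let $W_1$ consist of its first $a$ rows. Then
\[
\theta_p(a,b):=\Big(\E\big(\|W_1\|^2/a\big)^p\Big)^{1/p}.
\]
\end{definition}

\begin{lemma}\label{lem:theta}
The moment ratio has the following properties.
\begin{enumerate}
\item[(i)] If $S\succeq0$ has size $b\times b$ and rank at most $a$, then $\E(\tr W^\top SW)^p\ge\theta_p(a,b)^p(\tr S)^p$.
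\item[(ii)] $\theta_1(a,b)=a/b$ and $\theta_p(a,a)=1$. If $a<b$, then $\theta_p(a,b)$ increases strictly to one as $p\to\infty$.
\item[(iii)] $\theta_p(1,b)^p=\prod_{j=0}^{p-1}\frac{2j+1}{2j+b}$. If $p\ge aq$ for an integer $q\ge1$, then $\theta_p(a,b)\ge\binom{q+b-a}{q}^{-1/q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By orthogonal invariance, we may assume that $S=\diag(s_1,\dots,s_a,0,\dots,0)$. The expectation is a convex and symmetric function of $(s_1,\dots,s_a)\ge0$. It therefore does not increase when every $s_j$ is replaced by the mean $\tr S/a$.

(ii) The first equality follows from $\E\,WW^\top=(a/b)I$, and the second is immediate. For $a<b$, the variable $\|W_1\|^2/a$ is not almost surely constant and has essential supremum one. Its $L^p$ norms thus increase strictly to one.

(iii) A standard Gaussian $b\times a$ matrix factors as $Z=W(Z^\top Z)^{1/2}$, with $W$ uniform and independent of $Z^\top Z$. Its first $a$ rows $Z_1$ satisfy $\det(Z_1^\top Z_1)=\det(W_1^\top W_1)\det(Z^\top Z)$. Moreover, $\det(Z^\top Z)$ is distributed as a product of independent $\chi^2$ variables with $b-a+1,\dots,b$ degrees of freedom \cite[Theorem~3.2.15]{Mui}, and the same holds for $Z_1$ with $b$ replaced by $a$. Since $\E(\chi_m^2)^q=\prod_{j=0}^{q-1}(m+2j)$, the inequality of arithmetic and geometric means gives
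\[
\theta_{aq}(a,b)^{aq}\ge\E\det(W_1^\top W_1)^q=\prod_{l=1}^a\prod_{j=0}^{q-1}\frac{l+2j}{l+2j+b-a}\ge\binom{q+b-a}{q}^{-a},
\]
where the last step uses $l+2j\ge j+1$. For $a=1$, the first inequality is an equality. The case $p>aq$ follows from (ii).
\end{proof}

For example, $\theta_p(1,10)\approx0.100$, $0.158$, and $0.207$ for $p=1,2,3$. Furthermore, (iii) gives $\theta_{aq}(a,b)\ge q/(e(q+b))$. For fixed $a$ and large $b$, a fixed degree thus improves $a/b$ by any prescribed constant factor.

The random choice can be replaced by a finite rule, which is constructed in Appendix~\ref{app}.

\begin{lemma}\label{lem:cub}
For $a\le r$ and $a\le b\le r'$, one can compute in $\bigO(N^5)$ operations at most $N$ nodes $W^{(j)}\in\St(a,b)$ and weights $v_j>0$ with sum one such that, for all $S\in\R^{b\times b}$,
\[
\sum_jv_j\big(\tr W^{(j)\top}SW^{(j)}\big)^p=\E(\tr W^\top SW)^p.
\]
\end{lemma}

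\subsection{Pruning}

The pruning step is the constructive form of Carath\'eodory's theorem; compare \cite{LL}.

\begin{lemma}\label{lem:prune}
Let $m$ points in a real coordinate space of dimension at most $rr'$ carry positive weights with sum one. In $\bigO(mN^3)$ operations, one can select at most $N$ of them and give them new positive weights such that the weighted sum of every polynomial of degree at most $2p$ is unchanged. For rational data, the bit complexity is polynomial in $N$ and the size of the data.
\end{lemma}

\begin{proof}
Associate with each point the vector of its at most $N$ monomials of degree at most $2p$. Insert the points one by one, while keeping the vectors of the retained points linearly independent. If an insertion creates a linear dependence, this dependence is unique up to scaling. Add a multiple of its coefficients to the weights such that they stay nonnegative and at least one vanishes, and delete the points of weight zero. This costs $\bigO(N^3)$ operations, preserves the weighted sum of the vectors, and restores independence.

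After each insertion, the weights are the unique solution of a linear system whose right-hand side is a partial sum of the original weighted vectors. For rational data, their bit length is therefore polynomially bounded.
\end{proof}

\subsection{Algorithm for rank reduction}

If $B=USV^\top$ is a compact SVD, we call $Q:=UV^\top$ and $H:=VSV^\top$ the polar factors of $B$; both are zero if $B=0$. The matrix $Q$ is a contraction, $Q^\top B=H$, and $H^2=B^\top B$. By \eqref{eq:rec}, if $Q$ and $H$ are the polar factors of $B_i$, then every $W\in\St(r_i,r_i')$ extends a partial train by
\begin{equation}\label{eq:child}
X_i^\RU=QW,\qquad M_i=W^\top H .
\end{equation}
The full method is given in Algorithm~\ref{alg}, and its angle condition in the theorem that follows.

\begin{algorithm}[ht]
\caption{Rank reduction of degree $p$.}\label{alg}
\begin{algorithmic}[1]
\Require $A=A_1\cdots A_d\ne0$, target ranks $r_1,\dots,r_{d-1}$, degree $p\ge1$
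\State $\mathcal F_0\gets$ the empty partial train, with weight one;
\For{$i=1,\dots,d-2$}
\State compute the rule $(W^{(j)},v_j)_j$ of Lemma~\ref{lem:cub} on $\St(r_i,r_i')$;
\State extend each member of $\mathcal F_{i-1}$, of weight $w$, by \eqref{eq:child} with each $W^{(j)}$, assigning weight $wv_j$;
\State $\mathcal F_i\gets$ the weighted extensions obtained by applying Lemma~\ref{lem:prune} to their matrices $M_i$;
\EndFor
\State extend each member of $\mathcal F_{d-2}$ by \eqref{eq:child}, with $W$ formed by $r_{d-1}$ dominant orthonormal eigenvectors of $HA_dA_d^\top H$;
\Ensure the completion $\tilde X$ of an extension with maximal $\|M_{d-1}A_d\|$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Angle condition for Algorithm~\ref{alg}]\label{thm:main}
Algorithm~\ref{alg} takes $\bigO(dnN^5)$ operations. Its output $\tilde X\in\V$ satisfies $\langle A,\tilde X\rangle=\|\tilde X\|^2$ and \eqref{eq:angle} with $\omega^2=\prod_{i=1}^{d-2}\theta_p(r_i,r_i')$. If it is applied to the modes in reverse order, then
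\begin{equation}\label{eq:new}
\omega^2=\prod_{i=2}^{d-1}\theta_p(r_i,r_i').
\end{equation}
In particular, for $\varepsilon\in(0,1)$, the degree $p=rr'\lceil d^2/\varepsilon^2\rceil$ gives $\omega\ge1-\varepsilon$ in $n(d/\varepsilon)^{\bigO(rr')}$ operations.
\end{theorem}

\begin{proof}
Take $T_0,\dots,T_d$ as in \eqref{eq:dual}; these matrices appear only in the analysis. Define
\[
\mu_i:=\sum_{\mathcal F_i}w\,\langle M_i^\top M_i,T_i\rangle^p,
\]
where $w$ and $M_i$ are the weight and the interface matrix of a member. The weights always sum to one, and $\mu_0=\opt(A)^p$.

Fix a member of $\mathcal F_{i-1}$, and let $H=(B_i^\top B_i)^{1/2}$. The matrix $HT_iH\succeq0$ has rank at most $r_i$. By \eqref{eq:rec} and \eqref{eq:dual},
\begin{equation}\label{eq:key}
\tr(HT_iH)=\langle B_i^\top B_i,T_i\rangle=\langle M_{i-1}^\top M_{i-1},\Phi_i^*(T_i)\rangle\ge\langle M_{i-1}^\top M_{i-1},T_{i-1}\rangle.
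\end{equation}
The extension with node $W$ has $\langle M_i^\top M_i,T_i\rangle=\tr(W^\top HT_iHW)$, and Lemmas~\ref{lem:cub} and~\ref{lem:theta}(i) give
\[
\sum_jv_j\big(\tr W^{(j)\top}HT_iHW^{(j)}\big)^p\ge\theta_p(r_i,r_i')^p\,\langle M_{i-1}^\top M_{i-1},T_{i-1}\rangle^p.
\]
Multiply by $w$ and sum over $\mathcal F_{i-1}$. Since $M\mapsto\langle M^\top M,T_i\rangle^p$ is a polynomial of degree at most $2p$, pruning leaves the resulting left-hand side unchanged. Thus,
\[
\mu_i\ge\theta_p(r_i,r_i')^p\mu_{i-1},\qquad i=1,\dots,d-2.
\]
Consequently, some member of $\mathcal F_{d-2}$ satisfies
\[
\langle M_{d-2}^\top M_{d-2},T_{d-2}\rangle\ge\mu_{d-2}^{1/p}\ge\opt(A)\prod_{i=1}^{d-2}\theta_p(r_i,r_i').
\]
We have $A_dA_d^\top=\Phi_d^*(1)\succeq T_{d-1}$ and $\rank T_{d-1}\le r_{d-1}$. Hence the last extension of this member satisfies
\[
\|M_{d-1}A_d\|^2=\kappa_{r_{d-1}}(HA_dA_d^\top H)\ge\tr(HT_{d-1}H)\overset{\eqref{eq:key}}{\ge}\langle M_{d-2}^\top M_{d-2},T_{d-2}\rangle.
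\]
The angle condition now follows from \eqref{eq:completion}, and \eqref{eq:new} follows by symmetry.

As for the cost, each member stores its last core and a pointer to its predecessor. An iteration computes one rule, at most $N$ pairs of polar factors, and at most $N^2$ extensions, and it prunes these in $\bigO(N^2\cdot N^3)$ operations. Because $N\ge(rr')^2/2$, all this takes $\bigO(nN^5)$ operations.

Lastly, let $p=trr'$ for an integer $t\ge1$. From $\binom xy\le(ex/y)^y$ and Lemma~\ref{lem:theta}(iii) with $q=tr'$,
\begin{equation}\label{eq:Nt}
N\le\big(e(2t+1)\big)^{rr'},\qquad\theta_p(r_i,r_i')\ge\big(e(t+1)\big)^{-1/t}\ge e^{-2/\sqrt t}.
\end{equation}
For $t=\lceil d^2/\varepsilon^2\rceil$, we obtain $\omega\ge e^{-d/\sqrt t}\ge1-\varepsilon$ at the stated cost.
\end{proof}

For $p=1$, \eqref{eq:new} coincides with \eqref{eq:old}. For $p\ge2$, every factor of \eqref{eq:old} that is smaller than one is strictly improved. Remark also that $\|A-\tilde X\|^2=\|A\|^2-\|\tilde X\|^2$ for every completion. Returning whichever of $\tilde X$ and the output of TT-rounding has the larger norm thus retains the error bound of \cite{Ose} as well.

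\subsection{Rational arithmetic}\label{sec:bit}

Since $\opt(A)/\|A\|^2$ can be exponentially small, one may ask whether exact real arithmetic is essential. The following variant shows that it is not.

\begin{theorem}\label{thm:bit}
Let the cores of $A\neq0$ have integer entries of at most $\tau$ bits, and let $\varepsilon\in(0,1)$. Rational cores of a tensor $\tilde X\in\V$ with $\langle A,\tilde X\rangle=\|\tilde X\|^2\ge(1-\varepsilon)\opt(A)$ can be computed deterministically in $(dr'/\varepsilon)^{\bigO(rr')}(n\tau)^{\bigO(1)}$ bit operations.
\end{theorem}

\begin{proof}
Put $\delta:=1/\lceil9d/\varepsilon\rceil$, $t:=36r'/\delta^2$, and $p:=trr'$. Let $\mathcal W_i$ be the set of $r_i'\times r_i$ contractions with entries in $(\delta/r')\mathbb Z$. It has at most $(3r'/\delta)^{rr'}$ elements and can be enumerated with exact semidefiniteness tests. Every contraction $W^*$ is within spectral distance $2\delta$ of $\mathcal W_i$, as is seen by rounding $(1-\delta)W^*$.

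For $i=1,\dots,d-1$, we branch as follows. Given a member of $\mathcal F_{i-1}$, let $Q$ result from Gram--Schmidt orthonormalization of the columns of $B_i$, where dependent columns are replaced by zero. The unnormalized columns are rational and computable in polynomial time, so $Q$ can be approximated to any required accuracy. For each $W\in\mathcal W_i$, compute a matrix $U$ with $\|U-(1-\delta)QW\|\le\delta$ whose entries have $\bigO(\log(nr'/\delta))$ binary digits. Then $U$ is a contraction with $\|U-QW\|_2\le2\delta$, and we append the core $X_i^\RU:=U$.

Let the $r_i$ columns of $U^*$ be an orthonormal basis of the range of $B_iT_i^{1/2}$, padded with zeros. Then $U^*=QW^*$ for the contraction $W^*:=Q^\top U^*$. Thus one extension has $\|U-U^*\|_2\le4\delta$, and for this extension
\[
\langle M_i^\top M_i,T_i\rangle=\|U^\top B_iT_i^{1/2}\|^2\ge(1-4\delta)^2\|B_iT_i^{1/2}\|^2\overset{\eqref{eq:key}}{\ge}(1-4\delta)^2\langle M_{i-1}^\top M_{i-1},T_{i-1}\rangle.
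\]

Next, give equal weights to all $m\le N|\mathcal W_i|$ extensions, let $\mathcal F_i$ consist of those retained by Lemma~\ref{lem:prune}, and forget the weights. The maximum of the nonnegative polynomial $\langle M^\top M,T_i\rangle^p$ over $\mathcal F_i$ is at least its mean over all extensions, and hence at least $1/m$ times its maximum over them. By \eqref{eq:Nt} and $r'/\delta\le t$,
\[
\frac{\ln m}{p}\le\frac{\ln(9et^2)}{t}\le\frac{6}{\sqrt t}\le\delta.
\]
Therefore, $\max_{\mathcal F_i}\langle M_i^\top M_i,T_i\rangle$ is at least $e^{-\delta}(1-4\delta)^2\ge1-9\delta$ times the corresponding maximum for $i-1$. Since $\|M_{d-1}A_d\|^2\ge\langle M_{d-1}^\top M_{d-1},T_{d-1}\rangle$, the best completion has squared norm at least $(1-9\delta)^{d}\opt(A)\ge(1-\varepsilon)\opt(A)$.

By \eqref{eq:rec}, all interface matrices have dyadic entries of $\bigO(d(\tau+\log(nr'/\delta)))$ bits. Every step thus takes time polynomial in $N$, $(3r'/\delta)^{rr'}$, $d$, $n$, and $\tau$.
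\end{proof}

Rational cores are covered as well, by clearing the denominators of each core.

\section{Optimality of the exponent}\label{sec:lower}

In this section, algorithms are deterministic, read and write rational cores, and are charged for bit operations. The \emph{exponential time hypothesis (ETH)} implies that, for some $c_0>0$, the 3-colorability of graphs with $\nu$ vertices cannot be decided in time $\bigO(2^{c_0\nu})$ \cite{IPZ}.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$, and consider algorithms that return a nonzero $\tilde X\in\V$ satisfying \eqref{eq:angle} with $\omega=\exp(-d^{1-\gamma})$.
\begin{enumerate}
\item[(a)] Unless $\mathrm P=\mathrm{NP}$, no such algorithm runs in polynomial time when $r'$ is part of the input, even for $r=1$.
\item[(b)] Under ETH, there are $c>0$ and $r_*$ such that the following holds for all fixed $r'\ge r_*$ and $1\le r<r'$. No such algorithm runs in time $\bigO(d^{\,crr'})$ on all inputs with $r_i\le r$, $r_i'\le r'$, $n_i\le3r'$, and entries of $\bigO(\log d)$ bits.
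\end{enumerate}
\end{theorem}

Part (a) is to be expected from \cite{HL} and amplification by tensor powers, a standard device; see, e.g., \cite{HM}. The main content is the product $rr'$ in (b). We first encode a graph as a longest vector sum, and then encode this sum as $\opt(A)$, separately for $r=1$ and $r\ge2$.

\subsection{Longest vector sum}

The following encoding by points on circles is in the spirit of known reductions for norm maximization in fixed dimension \cite{Das,DJ,KKW}.

Given a graph with $\nu$ vertices and an integer $k\ge2$, put
\[
q:=3^{\lceil\nu/k\rceil},\qquad\ell:=\binom k2,\qquad\sigma:=k(k-1)^2.
\]
Split the vertices into $k$ groups of size at most $\lceil\nu/k\rceil$, and number the at most $q$ colorings of each group. The rational unit vectors $u_j:=(q^2-j^2,2jq)/(q^2+j^2)$, $j=1,\dots,q$, have mutual distances at least $1/q$.

For each pair of groups, we form a \emph{list} of vectors in $(\R^2)^k$. Whenever colorings $j$ and $j'$ of the two groups properly color their union, the list contains the vector with $u_j$ and $u_{j'}$ in the two corresponding blocks and zeros elsewhere. We assume that none of the $\ell$ lists is empty, since otherwise the graph is not 3-colorable. Enumerate the vectors list after list as $z_1,\dots,z_m$, where $m\le\ell q^2$. A \emph{selection} takes at most one vector from each list, and it is \emph{full} if it takes exactly one.

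\begin{lemma}\label{lem:sum}
If the graph is 3-colorable, some full selection has a sum of squared norm $\sigma$. Otherwise, every selection has a sum of squared norm at most $\sigma-q^{-2}$.
\end{lemma}

\begin{proof}
Each block of the sum has the form $x_1+\dots+x_{k-1}$, where every $x_l$ is zero or one of the $u_j$. Its squared norm is $(k-1)\sum_l\|x_l\|^2-\sum_{l<l'}\|x_l-x_{l'}\|^2$. This equals $(k-1)^2$ if all $x_l$ are the same $u_j$, and it is at most $(k-1)^2-q^{-2}$ otherwise. The first case occurs in all blocks exactly when the selection is full and comes from a proper coloring of the graph.
\end{proof}

\subsection{Target rank one}

Here we double the modes, which turns the spectral norm into a maximum over indices. For the hardness of such maxima in the TT format, see also \cite{SKK}.

\begin{lemma}\label{lem:one}
There is a TTD of order $2m+1$, with ranks $8k+4$ and mode sizes at most $2k$, such that $\opt(A)$ for target rank one is the largest squared norm of the sum of a selection. The entries of its cores are $0$, $1$, or entries of the $z_t$.
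\end{lemma}

\begin{proof}
For $\beta\in\{0,1\}^m$, select from each list the first $z_t$ with $\beta_t=1$, if there is one, and let $z(\beta)$ be the sum. Every selection arises in this way. Define $A(\beta_1,\beta_1',\dots,\beta_m,\beta_m',:)$ as $z(\beta)$ if $\beta'=\beta$ and as zero otherwise.

The cores propagate the vector $(1,z)\otimes e_f\otimes e_g$ of length $4(2k+1)$. Here $z$ is the partial sum, the bit $f$ records whether the current list has been used, and $g$ is a stored bit. The slice indexed by $\beta_t$ updates $z$ and $f$ and stores $\beta_t$. The slice indexed by $\beta_t'$ projects onto $g=\beta'_t$, and the last core reads $z$. All these operations are linear.

For unit vectors $v_t,v_t'\in\R^2$ and $v\in\R^{2k}$,
\[
\langle A,v_1\otimes v_1'\otimes\dots\otimes v_m\otimes v_m'\otimes v\rangle=\sum_\beta\langle z(\beta),v\rangle\prod_tv_t(\beta_t)v_t'(\beta_t).
\]
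By the Cauchy--Schwarz inequality, $\sum_\beta\prod_t|v_t(\beta_t)v_t'(\beta_t)|\le1$. The inner product is thus at most $\max_\beta\|z(\beta)\|$, and this value is attained with coordinate vectors $v_t=v_t'$.
\end{proof}

\subsection{Higher target ranks}

Lemma~\ref{lem:one} only allows $k=\bigO(r')$. To reach $k=\Omega(rr')$, we store the sum in a subspace instead of a vector. Let $1\le a\le b$ with $ab\ge2k$, and put $h:=a+b$. Pad each $z_t$ with zeros and reshape it to $Z_t\in\R^{a\times b}$. Define
\[
\xi:=\frac1{2\sigma q},\qquad F_t:=\begin{bmatrix}I_a&\xi Z_t\end{bmatrix},\qquad\Sigma_t:=F_t^\top F_t,\qquad\Lambda:=\max\kappa_a\Big(\sum_{t\text{ selected}}\Sigma_t\Big),
\]
where the maximum is over the full selections. Remark that $\tr\Sigma_t=a+2\xi^2\le2a$.

\begin{lemma}\label{lem:kyfan}
Let $\Lambda_0:=\ell a+\xi^2\sigma/\ell$ and $g:=\xi^2/(2\ell q^2)$. If the graph is 3-colorable, then $\Lambda\ge\Lambda_0$. Otherwise, $\Lambda\le\Lambda_0-g$.
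\end{lemma}

\begin{proof}
For a full selection, let $Z:=\sum Z_t$ and $V:=\sum Z_t^\top Z_t$. Then
\[
\sum\Sigma_t=\begin{bmatrix}\ell I_a&\xi Z\\\xi Z^\top&\xi^2V\end{bmatrix},\qquad\frac1\ell Z^\top Z\preceq V\preceq2\ell I_b.
\]
Replacing $V$ by its lower bound gives a positive semidefinite matrix of rank $a$ and trace $\ell a+\xi^2\|Z\|^2/\ell$. With Lemma~\ref{lem:sum}, this proves the first claim.

If $V$ is replaced by its upper bound, the SVD of $Z$ splits the matrix into $a$ blocks of size two, one for each singular value $s$ of $Z$, and $b-a$ scalars $2\ell\xi^2<\ell$. Each block has one eigenvalue at most $2\ell\xi^2$ and one between $\ell$ and $\ell+\xi^2s^2/(\ell-2\ell\xi^2)$. Thus,
\[
\kappa_a\Big(\sum\Sigma_t\Big)\le\ell a+\frac{\xi^2}{\ell}\cdot\frac{\|Z\|^2}{1-2\xi^2}.
\]
If $\|Z\|^2\le\sigma-q^{-2}$, the last fraction is at most $\sigma-q^{-2}/2$, because $2\xi^2\sigma\le q^{-2}/2$.
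\end{proof}

Let $\eta$ be the largest power of $1/4$ for which $\zeta:=4a^2m\eta\le g/(2\Lambda_0)$. In particular, $\zeta\le1/2$. We define a TTD of order $m+3$ through its maps $\Phi_i$. The ranks are
\[
(r_i,r_i'):=(a,h)\quad\text{for }i\in\{1,m+2\},\qquad(r_i,r_i'):=(a+1,h+2)\quad\text{for }2\le i\le m+1.
\]
Write $D_0:=G_1$. For $1\le t\le m$, let $D_t\in\R^{h\times h}$, $x_t\in\R$, and $y_t\in\R$ be the diagonal blocks of $G_{t+1}$. Put
\[
E_1:=D_0,\qquad E_{t+1}:=D_t+\eta y_t\Sigma_t,\qquad
c_t:=\begin{cases}\tr D_{t-1}&\text{if $z_t$ is the first vector of its list,}\\x_{t-1}&\text{otherwise,}\end{cases}
\]
and define, for $1\le t\le m$,
\[
\Phi_1(1):=I_h,\qquad\Phi_{t+1}(G_t):=\diag(E_t,c_t,c_t),\qquad\Phi_{m+2}(G_{m+1}):=E_{m+1},\qquad\Phi_{m+3}:=\tr.
\]
Each of these maps is a sum of at most $3(h+2)$ maps $G\mapsto K^\top GK$ with rational $K$, and these matrices $K$ are the slices of the core. Indeed, copying $D_t$ takes one slice, the term $\eta y_t\Sigma_t$ takes one for each row of $\sqrt\eta F_t$, and $I_h$, a trace, or a copy of $c_t$ takes at most $h$.

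The idea is that $D_t$ uses $a$ units of rank. The remaining unit is spent either on $x_t$, which passes over $z_t$, or on $y_t$, which selects it. The next lemma shows that no other use of the rank is noticeably better.

\begin{lemma}\label{lem:high}
For this TTD, $a+\eta a\Lambda\le\opt(A)\le a+\eta(a+\zeta)\Lambda$.
\end{lemma}

\begin{proof}
Both bounds rely on Lemma~\ref{lem:chain}. For the lower bound, take a full selection and an orthogonal projector $P$ of rank $a$ with $\langle P,\sum\Sigma_t\rangle=\Lambda$. Set $D_0:=P$ and $D_t:=E_t^{1/2}\Pi_tE_t^{1/2}$, where $\Pi_t$ is the orthogonal projector onto the range of $E_t^{1/2}P$. Then $D_t\preceq E_t$, $\rank D_t\le a$, and $\langle P,D_t\rangle=\langle P,E_t\rangle$. Let $G_{t+1}$ be $\diag(D_t,0,c_t)$ if $z_t$ is selected and $\diag(D_t,c_t,0)$ otherwise. Since $\tr D_t\ge\langle P,D_t\rangle\ge a$ for all $t$, we have $y_t\ge a$ for every selected $t$. Truncating $E_{m+1}$ to rank $a$ then gives a chain of value $\kappa_a(E_{m+1})\ge\langle P,E_{m+1}\rangle\ge a+\eta a\Lambda$.

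For the upper bound, take an optimal chain. It satisfies $D_0\preceq I$, $\tr D_0\le a$, $0\le x_t,y_t\le c_t$, and $L_t:=E_t-D_t\succeq0$. If $y_s\le2a$ for all $s<t$, then $\tr D_{t-1}\le a+4a^2m\eta=a+\zeta$. By induction, $c_t\le a+\zeta\le2a$ for all $t$. Hence $\Delta:=\eta\sum_ty_t\Sigma_t$ has trace at most $\zeta$, and
\begin{equation}\label{eq:tele}
E_{m+1}=D_0+\Delta-\sum_tL_t.
\end{equation}
Let $P$ be an orthogonal projector of rank $a$ with $\langle P,E_{m+1}\rangle=\kappa_a(E_{m+1})\ge\opt(A)\ge a$. By \eqref{eq:tele}, $I+\Delta-E_{m+1}\succeq0$, and the inner product of this matrix with $P$ is at most $\zeta$. Thus $P(I+\Delta-E_{m+1})P\preceq\zeta P$. Since $E_t\succeq E_{m+1}-\Delta$, it follows that
\begin{equation}\label{eq:half}
PE_tP\succeq(1-\zeta)P\succeq\tfrac12P\qquad\text{for all }t.
\end{equation}

We now show that spending more than one unit of rank on $x_t$ and $y_t$ causes a proportional loss $\lambda_t:=\langle P,L_t\rangle\ge0$. With $S:=\diag(E_t,c_t,c_t)$, we can write $G_{t+1}=S^{1/2}CS^{1/2}$, where $0\preceq C\preceq I$ and $\rank C\le a+1$. In particular, $\tr C\le a+1$. Let $C'$ be the leading $h\times h$ block of $C$, so that $D_t=E_t^{1/2}C'E_t^{1/2}$. The matrix $E_t^{1/2}PE_t^{1/2}$ has the same eigenvalues as $PE_tP$. By \eqref{eq:half}, it therefore dominates $\frac12\Pi$ for some orthogonal projector $\Pi$ of rank $a$. This gives
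\[
\lambda_t=\langle E_t^{1/2}PE_t^{1/2},I-C'\rangle\ge\tfrac12\langle\Pi,I-C'\rangle\ge\tfrac12(a-\tr C'),
\]
and consequently
\[
x_t+y_t=c_t(\tr C-\tr C')\le c_t(1+2\lambda_t)\le c_t+4a\lambda_t.
\]
Within a list, $c_{t+1}=x_t$. Summing over one list thus gives $\sum y_t\le a+\zeta+4a\sum\lambda_t$. The maxima of $\langle P,\Sigma_t\rangle$ over the separate lists are each at most $2a$, and their sum is at most $\Lambda$. Hence
\[
\langle P,\Delta\rangle\le\eta(a+\zeta)\Lambda+8a^2\eta\sum_t\lambda_t.
\]
Because $8a^2\eta\le2\zeta\le1$, \eqref{eq:tele} yields $\opt(A)\le a+\langle P,\Delta\rangle-\sum_t\lambda_t\le a+\eta(a+\zeta)\Lambda$.
\end{proof}

\subsection{Amplification}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r'\ge20$. If $r=1$, take $k:=\lfloor(r'-4)/8\rfloor$, the tensor of Lemma~\ref{lem:one}, and $\alpha:=\sigma$. If $r\ge2$, take
\[
a:=\min\{r-1,\lfloor(r'-2)/2\rfloor\}\ge r/3,\qquad b:=r'-2-a\ge r'/3,\qquad k:=\lfloor ab/2\rfloor,
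\]
the tensor of Lemma~\ref{lem:high}, and $\alpha:=a+\eta a\Lambda_0$. In both cases, $\max\{2,rr'/36\}\le k\le r'^2$.

By Lemmas~\ref{lem:sum}--\ref{lem:high}, $\opt(A)\ge\alpha$ if the graph is 3-colorable. Otherwise, $\opt(A)\le\alpha-q^{-2}$ in the first case and $\opt(A)\le a+\eta(a+\zeta)(\Lambda_0-g)\le\alpha-\eta g/2$ in the second. Let $\rho:=(qr')^{C_1}$ for a sufficiently large absolute integer constant $C_1$. Then $A$ has order at most $\rho$, its cores have entries of $\bigO(\log\rho)$ bits, and $\opt(A)\le\alpha(1-1/\rho)$ if the graph is not 3-colorable.

Run the assumed algorithm on $A^{\otimes J}$, where $J$ is an integer between $(3\rho^2)^{1/\gamma}$ and $\rho^{\bigO(1/\gamma)}$. This tensor has order $d\le J\rho$, so that $2d^{1-\gamma}\le2J^{1-\gamma}\rho<J/\rho$. Compute $\langle A^{\otimes J},\tilde X\rangle^2/\|\tilde X\|^2$ exactly from the cores. By \eqref{eq:power}, this number is at most $\alpha^J(1-1/\rho)^J$ if the graph is not 3-colorable. If it is 3-colorable, the number is at least
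\[
\alpha^J\exp(-2d^{1-\gamma})>\alpha^Je^{-J/\rho}\ge\alpha^J(1-1/\rho)^J.
\]
Thus 3-colorability is decided in time polynomial in $d=(qr')^{\bigO(1/\gamma)}$ and in the running time of the algorithm.

For (a), take $r=1$ and $r'=8\nu+4$. Then $k=\nu$ and $q=3$, so the whole procedure takes polynomial time. For (b), $r$ and $r'$ are fixed and $q\le3^{1+36\nu/(rr')}$. The total time $d^{\bigO(1+crr')}$ is then $\bigO(2^{C_2(c+1/r')\nu/\gamma})$ for an absolute constant $C_2$. For small $c$ and large $r_*$, this contradicts ETH.
\end{proof}

\section{Conclusions}

A family of approximate projections onto the variety of tensors of bounded TT-rank was proposed. Its first member has the angle constant of \cite{VVB}, which was shown to be sharp for TT-rounding, and the further members improve each nontrivial factor of that constant. For bounded ranks, the exponential decay with the order disappears entirely: $\omega=1-\varepsilon$ is reached in time polynomial in $d$ and $1/\varepsilon$, and under ETH the degree $\bigO(rr')$ of this polynomial is optimal up to a constant factor. These are worst-case results and no numerical experiments were carried out. Because $N$ grows quickly, the method is not meant to replace TT-rounding at large ranks. It remains open how far the factors $\theta_p$ can be improved at a cost that is polynomial in the ranks as well.

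\begin{thebibliography}{99}

\bibitem{AAI} {\sc Aharonov, D., Arad, I., and Irani, S.} Efficient algorithm for approximating one-dimensional ground states. {\em Physical Review A 82} (2010), 012315.

\bibitem{Bar02} {\sc Barvinok, A.} Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. {\em Foundations of Computational Mathematics 2} (2002), 393--412.

\bibitem{Bar14} {\sc Barvinok, A.} Thrifty approximations of convex bodies by polytopes. arXiv:1206.3993 (2012).

\bibitem{BN} {\sc Blondel, V.~D., and Nesterov, Y.} Computationally efficient approximations of the joint spectral radius. {\em SIAM Journal on Matrix Analysis and Applications 27} (2005), 256--272.

\bibitem{CC} {\sc Cedillo Vayson de Pradenne, C., and Cotler, J.} Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148 (2026).

\bibitem{Das} {\sc Das, A., Froese, V., Grillo, M., Gupta, D., Hertrich, C., Logarajah, T.~J., Loho, G., More, M., and Stargalla, M.} Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865 (2026).

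\bibitem{DJ} {\sc Dewasurendra, P., and Jayawardhana, S.} Convex networks remain hard to certify: dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150 (2026).

\bibitem{DS} {\sc Diaconis, P., and Shahshahani, M.} The subgroup algorithm for generating uniform random variables. {\em Probability in the Engineering and Informational Sciences 1} (1987), 15--32.

\bibitem{GW} {\sc Golub, G.~H., and Welsch, J.~H.} Calculation of Gauss quadrature rules. {\em Mathematics of Computation 23} (1969), 221--230.

\bibitem{HM} {\sc Harrow, A.~W., and Montanaro, A.} Testing product states, quantum Merlin--Arthur games and tensor optimization. {\em Journal of the ACM 60}, 1 (2013).

\bibitem{HHJL} {\sc He, S., Hu, H., Jiang, B., and Li, Z.} Approximating tensor norms via sphere covering: bridging the gap between primal and dual. arXiv:2302.14219 (2023).

\bibitem{HL} {\sc Hillar, C.~J., and Lim, L.-H.} Most tensor problems are NP-hard. {\em Journal of the ACM 60}, 6 (2013).

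\bibitem{HJL} {\sc Hu, H., Jiang, B., and Li, Z.} Complexity and computation for the spectral norm and nuclear norm of order three tensors with one fixed dimension. arXiv:2212.14775 (2022).

\bibitem{IPZ} {\sc Impagliazzo, R., Paturi, R., and Zane, F.} Which problems have strongly exponential complexity? {\em Journal of Computer and System Sciences 63} (2001), 512--530.

\bibitem{KKW} {\sc Knauer, C., K\"onig, S., and Werner, D.} Fixed parameter complexity and approximability of norm maximization. arXiv:1307.6414 (2013).

\bibitem{LL} {\sc Litterer, C., and Lyons, T.} High order recombination and an application to cubature on Wiener space. {\em Annals of Applied Probability 22} (2012), 1301--1327.

\bibitem{MWZ} {\sc Mahankali, A.~V., Woodruff, D.~P., and Zhang, Z.} Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417 (2022).

\bibitem{Mui} {\sc Muirhead, R.~J.} {\em Aspects of Multivariate Statistical Theory}. Wiley, 1982.

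\bibitem{Ose} {\sc Oseledets, I.~V.} Tensor-train decomposition. {\em SIAM Journal on Scientific Computing 33} (2011), 2295--2317.

\bibitem{Pro} {\sc Protasov, V.~Yu.} The joint spectral radius and invariant sets of linear operators. {\em Fundamentalnaya i Prikladnaya Matematika 2} (1996), 205--231.

\bibitem{SU} {\sc Schneider, R., and Uschmajew, A.} Convergence results for projected line-search methods on varieties of low-rank matrices via {\L}ojasiewicz inequality. {\em SIAM Journal on Optimization 25} (2015), 622--646.

\bibitem{SC} {\sc Schuch, N., and Cirac, J.~I.} Matrix product state and mean-field solutions for one-dimensional systems can be found efficiently. {\em Physical Review A 82} (2010), 012314.

\bibitem{SKK} {\sc Sidiropoulos, N.~D., Karakasis, P., and Konar, A.} Minimizing low-rank models of high-order tensors: hardness, span, tight relaxation, and applications. arXiv:2210.11413 (2022).

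\bibitem{So} {\sc So, A.~M.-C.} Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. {\em Mathematical Programming 129} (2011), 357--382.

\bibitem{VVB} {\sc Vermeylen, C., and Van~Barel, M.} A Riemannian rank-adaptive method for higher-order tensor completion in the tensor-train format. arXiv:2402.12182 (2024).

\end{thebibliography}

\appendix
\section{Cubature on the Stiefel manifold}\label{app}

The rule of Lemma~\ref{lem:cub} is assembled from one-dimensional Gauss rules, using the classical factorization of a random rotation into plane rotations.

\begin{proof}[Proof of Lemma~\ref{lem:cub}]
If $a=b$, the single node $I_a$ suffices. Otherwise, a uniform $W\in\St(a,b)$ is given by the first $a$ columns of a uniform element of $\mathrm{SO}(b)$.

Let $\Gamma_j(\phi)$ be the rotation by $\phi$ in the plane of the coordinates $j$ and $j+1$. Let $\phi_1,\dots,\phi_{b-1}\in(-\pi,\pi]$ be independent, where $\phi_j$ has density proportional to $|\sin\phi|^{b-1-j}$. By the formula for spherical coordinates, the first column of $\Gamma:=\Gamma_{b-1}(\phi_{b-1})\cdots\Gamma_1(\phi_1)$ is uniform on the unit sphere. If $\Gamma'$ is independent of $\Gamma$ and uniform on $\mathrm{SO}(b-1)$, then $\Gamma\diag(1,\Gamma')$ is uniform on $\mathrm{SO}(b)$ \cite{DS}. By induction, $W$ is obtained by applying $b(b-1)/2$ independent plane rotations to $[I_a\ \,0]^\top$, each with a density proportional to $|\sin\phi|^{l}$ for some integer $l\ge0$.

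As a function of one angle, a polynomial of degree at most $2p$ in $W$ has the form $f_1(\cos\phi)+f_2(\cos\phi)\sin\phi$ with $\deg f_1\le2p$. Take the Gauss rule with $p+1$ nodes $x$ for the probability density proportional to $(1-x^2)^{(l-1)/2}$ on $(-1,1)$. It has positive weights, is exact up to degree $2p+1$, and is obtained from one symmetric tridiagonal eigenvalue problem \cite{GW}. Split the weight of each node equally between the angles $\pm\arccos x$. The term with $f_2$ then has mean zero, as it does for the continuous density. Replacing the angles one after another by these discrete variables therefore preserves the expectation of every polynomial of degree at most $2p$ in $W$.

Apply the discrete rotations one at a time, and prune with Lemma~\ref{lem:prune} after each of them. The remaining rotations act linearly on the current matrix, so pruning preserves these expectations too. Each pruning step receives at most $(2p+2)N$ points, and the total cost is $\bigO(b^2pN^4)$. This is $\bigO(N^5)$ because
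\[
N=\binom{rr'+2}{2}\prod_{j=3}^{2p}\Big(1+\frac{rr'}{j}\Big)\ge\frac{b^2}{2}\cdot\frac{2p+1}{3}.
\]
Since $(\tr W^\top SW)^p$ is a polynomial of degree at most $2p$, the resulting rule has the required property.
\end{proof}

\end{document}
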